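# Sharp Limits of Reference-Model-Free Batch Selection under Isotropic Gaussian Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Online batch selection trains on $k$ of every $n$ samples. Diversified Batch Selection (DivBS; Hong et al., 2024) does this without a reference model, and scores the subset as a group. We determine how far this approach can be improved for quadratic loss with isotropic Gaussian gradient noise in dimension $d$. Methods receive fresh batches, keep nothing from discarded samples, and are measured by their long-run efficiency relative to full-batch training.

Put $\rho=k/n$, $R=d^{-1}\log\binom nk$ and $\Lambda=(\sqrt\rho+\sqrt{2R})^2$. As $k,d,n/k\to\infty$, the best efficiency over all selectors and optimizers is asymptotic to $1-e^{-\Lambda}$, and SGD with a linear-time selector attains it. For SGD with rotation-invariant sample-wise scores, the optimum is asymptotic to $\Lambda/(1+\Lambda)$. Group-wise selection therefore gains at most the sharp factor $1.298\ldots$. Ignoring the signs of gradients costs much more. If $R$ has a finite positive limit and $k\le n/\log^2 n$, the best speedup over uniform sampling is $\Theta(1/\rho)$. Plain SGD with DivBS, or with the exact maximizer of its objective, achieves only $O(\log^2(1/\rho))$.

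## 1. Introduction

Training cost grows with the number of samples used for updates, so it is natural to inspect a large batch and train on a small part of it. Some methods choose that part with the help of a separately trained reference model (Mindermann et al., 2022). Others use only the current model, for instance by ranking losses (Loshchilov & Hutter, 2015).

Hong et al. (2024) argue that the second family is held back by scoring samples one at a time. Their method, DivBS, looks for a subset whose gradients span a subspace close to the batch gradient, and it improves on uniform sampling in several tasks. This raises three questions. How much acceleration is available without a reference model? How much of it requires group-wise selection? How much can an objective based on spans deliver?

We study these questions for quadratic loss with isotropic Gaussian gradient noise, where sharp constants can be found. Table 1 shows the answers in the regime where the classes of methods differ.

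**Table 1.** Long-run speedup over uniform sampling in this model, as $k,d,n/k\to\infty$ with $R\to R_0\in(0,\infty)$.

| Class of methods | Best speedup |
|---|---|
| All methods that forget discarded samples | $(1-e^{-2R_0}+o(1))/\rho$ |
| SGD with a rotation-invariant sample-wise score | $\big(\frac{2R_0}{1+2R_0}+o(1)\big)/\rho$ |
| SGD with DivBS or any sign-blind rule, for $k\le n/\log^2n$ | $O(\log^2(1/\rho))$ |

Our contributions in this model are the following.

- **The optimal speedup.** We prove a risk lower bound for every $k<n$, every dimension and every horizon. It allows any optimizer and unlimited computation. A selector running in time $O(nd)$ attains its constant as $k,d,n/k\to\infty$ (Theorems 3.2 and 3.4).
- **The value of group-wise selection.** In the same limit, we find the optimal efficiency of rotation-invariant sample-wise scores. Group-wise selection can be strictly better, by a factor of up to $1.298\ldots$ (Theorem 4.1 and Corollary 4.2).
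- **A barrier for orthogonalized objectives.** In the regime of Table 1, DivBS has only polylogarithmic speedup. Solving its selection problem exactly does not remove this barrier (Theorem 4.3).

## 2. Background: Online Batch Selection

The loss of $\theta\in\mathbb R^d$ on a sample $x\sim\mathcal N(\theta^*,I_d)$ is $\frac12\|\theta-x\|^2$. Step $t$ brings $n$ fresh samples with gradients $u_i=\theta_{t-1}-x_i$. Given the past, these are independent $\mathcal N(\mu,I_d)$ vectors with $\mu=\theta_{t-1}-\theta^*$, and we write $\mathbb E_\mu$ for this law. The batch gradient is $s=\sum_i u_i$, and $y=s/\|s\|$. A method selects $S_t\subset[n]$ of size $k$, where $1\le k<n$.

The *history* $H_t$ consists of a random seed together with all indices and samples selected through step $t$. We call a method **reference-model-free** if

- $S_t$ is a function of $H_{t-1}$ and the current batch, and
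- $\theta_t$ is a function of $H_t$.

All functions are measurable. The definition allows momentum, averaging and any model trained on previously selected samples. Discarded samples can influence training only through the choice of $S_t$.

Let $P_S$ be the orthogonal projection onto $\operatorname{span}\{u_i:i\in S\}$. The *orthogonalized representativeness* of Hong et al. equals

$$\sqrt{\operatorname{rank}P_S}\;\|P_Ss\|. \tag{1}$$

Their greedy algorithm repeatedly adds the sample that most increases (1). DivBS instead adds the sample maximizing $|\langle u_i,s-P_Ss\rangle|$. Both train on the selected samples with equal weights.

Throughout, logarithms are natural and

$$\rho=\frac kn,\quad \ell=\log\frac1\rho,\quad N=\binom nk,\quad R=\frac{\log N}{d},\quad D=1-e^{-2R},\quad \Lambda=(\sqrt\rho+\sqrt{2R})^2 .$$

Asymptotic statements refer to

$$k\to\infty,\qquad d\to\infty,\qquad n/k\to\infty, \tag{$\star$}$$

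at arbitrary relative rates unless otherwise stated. We write $f\sim g$ when $f/g\to1$.

## 3. Method: Optimal Batch Selection

### 3.1. Motivation

A selected subset informs the learner in two ways. It contains $k$ samples, and the choice among $N$ subsets says something about the rest of the batch. That choice carries at most $R$ nats per parameter. A Gaussian vector described at this rate retains a fraction $D$ of its variance, which suggests that $\rho$ and $D$ govern the answer.

The two contributions do not simply add, because selection also changes the distribution of the retained samples. We will see that their square roots add when both are small.

### 3.2. Objective

Define the **efficiency** of a method by

$$\frac1{\mathrm{Eff}}=\limsup_{T\to\infty}\ \frac{nT}{d}\sup_{\theta^*\in[-1,1]^d}\mathbb E\|\theta_T-\theta^*\|^2 .$$

Averaging all samples has efficiency $1$, and averaging uniformly selected samples has efficiency $\rho$. Thus $\mathrm{Eff}/\rho$ is the **speedup** over uniform sampling, counted in steps needed to reach a small error. The limit $T\to\infty$ is taken before $(\star)$.

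An update $a=a(u_1,\dots,u_n)\in\mathbb R^d$ is **admissible** if it commutes with orthogonal maps, satisfies $\|a\|\le K\sum_i\|u_i\|$ for some $K$, and has $\mathbb E_0\|a\|^2>0$. By **SGD** we mean $\theta_t=\theta_{t-1}-\eta_ta$, with $\theta_0=0$ and deterministic step sizes. Its efficiency is governed by a squared correlation.

**Proposition 3.1.** *Let $a$ be admissible.*

*(i) For every step-size sequence, SGD satisfies*

$$\mathrm{Eff}\le\frac{(\mathbb E_0\langle s,a\rangle)^2}{nd\;\mathbb E_0\|a\|^2}. \tag{2}$$

*(ii) Suppose $\mathbb E_0[a\mid s]=cs/n+\omega y$ for constants $c>0$ and $\omega\ge0$. Then suitable step sizes give equality in (2). With $Q=c\sqrt{d/n}+\omega$ and $\nu=\mathbb E_0\|a-\mathbb E_0[a\mid s]\|^2$, they give*

$$\mathrm{Eff}\ge\Big(1-\frac1d\Big)\frac{Q^2}{Q^2+\nu}. \tag{3}$$

This is a mean-square version of the classical variance formula of stochastic approximation (Chung, 1954; Fabian, 1968). Appendix B.1 proves the form we need.

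### 3.3. Optimization

We first bound what any method can achieve. Define

$$\mathcal E=\left(\frac{\sqrt\rho+\sqrt D}{1+\sqrt{\rho D}}\right)^2 .$$

**Theorem 3.2.** *For all $1\le k<n$ and $d,T\ge1$, every reference-model-free method satisfies*

$$\sup_{\theta^*\in[-1,1]^d}\mathbb E\|\theta_T-\theta^*\|^2\ge\frac{d}{nT\mathcal E+\pi^2}.$$

*In particular, $\mathrm{Eff}\le\mathcal E$. If $H_0$ also contains $m$ independent holdout samples, the bound holds with $m$ added to the denominator.*

So a reference model trained on a fixed holdout set does not raise this long-run ceiling. The proof, in Appendix B.2, shows that a selected subset carries at most a fraction $\mathcal E$ of the Fisher information in the batch.

The leading term of this information bound does not require Gaussian data.

**Proposition 3.3.** *Let $x_1,\dots,x_n$ be i.i.d. Suppose $g_i=g(x_i)\in\mathbb R^d$ is centered, has covariance $I_d$, and satisfies $\mathbb Ee^{\langle t,g_i\rangle}\le e^{\sigma^2\|t\|^2/2}$ for all $t$. For any selection $S$ of size $k$, put*

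$$G=n^{-1/2}\sum_ig_i,\qquad F=d^{-1}\,\mathbb E\big\|\mathbb E[G\mid S,x_S]\big\|^2 .$$

*Then $\sqrt F\le\sigma\big(2\sqrt{\rho(1+R)}+\sqrt{2R}\big)$. Under $(\star)$ with $\sigma$ fixed, also $F\le D+o(1)$.*

When $g$ is the whitened score of a regular statistical model, $F$ is the retained fraction of Fisher information. The proof is in Appendix B.3.

### 3.4. Realization

We attain the bound by treating the batch as a codebook for its own sum. The selector adapts the sparse regression encoder of Venkataramanan, Sarkar and Tatikonda (2014). Their codebook is independent of the vector being encoded. We obtain that independence by centering within groups.

Let $M=\lfloor n/k\rfloor$, and let $b$ be the expected maximum of $M$ independent standard normal variables. Set

$$\gamma=\sqrt{1-1/M}\;\mathbb E\|\mathcal N(0,I_{d-1})\|,\qquad q=\frac{\gamma}{\sqrt{\gamma^2+b^2}},\qquad c_j=\frac{b\,q^{j-1}}{\gamma^2+b^2}.$$

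> **Algorithm 1: Signed residual selection.**
>
> 1. Split the first $kM$ gradients into groups $B_1,\dots,B_k$ of size $M$, with means $\bar u_1,\dots,\bar u_k$.
> 2. Let $r_0$ be the unit vector along the sum of these gradients.
> 3. For $j=1,\dots,k$, choose $i_j=\arg\max_{i\in B_j}\langle u_i,r_{j-1}\rangle$ and set $r_j=r_{j-1}-c_j(u_{i_j}-\bar u_j)$.
> 4. Select $\{i_1,\dots,i_k\}$ and use the update $a=\sum_jc_ju_{i_j}$.

The weights are fixed in advance, so the method is reference-model-free. Given the gradients, it takes $O(nd)$ operations, compared with $O(nkd)$ for DivBS.

**Theorem 3.4.** *Under $(\star)$, SGD with Algorithm 1 and suitable step sizes satisfies*

$$\mathrm{Eff}\sim\mathcal E\sim1-e^{-\Lambda}.$$

*It is therefore asymptotically optimal among all reference-model-free methods.*

The proof is in Appendix B.4.

### 3.5. Discussion

Under $(\star)$, efficiency tending to $1$ is possible exactly when $k\log(n/k)/d\to\infty$. At the other end, when $R\to0$, the optimal speedup is

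$$(1+o(1))\Big(1+\sqrt{2n\log(n/k)/d}\Big)^2 .$$

Selection thus gives no asymptotic gain once $d\gg n\log(n/k)$.

The upper bound also applies at small sizes. For $n=320$, $k=32$ and $d=5120$, it limits the speedup in this model to $2.34$, whereas using the full batch gives $10$.

## 4. Further Analysis

### 4.1. Sample-Wise Selection

A **sample-wise rule** keeps the $k$ largest values of a score $\varphi(u_i,s)$, breaks ties by index, and uses $a=\sum_{i\in S}u_i$. We require $\varphi(Ou,Os)=\varphi(u,s)$ for every orthogonal $O$. Examples include loss, gradient norm, distance to the batch mean and alignment with $s$.

**Theorem 4.1.** *Under $(\star)$, the best efficiency of SGD with a sample-wise rule is asymptotic to $\Lambda/(1+\Lambda)$. The score $\langle u,s\rangle$ attains it. If $R\to R_0\in(0,\infty)$, the upper bound also holds for every admissible update in the span of the gradients that such a rule selects.*

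The proof is in Appendix B.5. The last statement shows that reweighting cannot close the gap to Algorithm 1. Dividing the two optimal efficiencies gives the size of that gap.

**Corollary 4.2.** *Under $(\star)$, the best reference-model-free method outperforms SGD with the best sample-wise rule by the factor*

$$(1+o(1))(1-e^{-\Lambda})(1+1/\Lambda).$$

*The largest limiting value is $1.298\ldots$. It occurs at the positive root $\Lambda=1.793\ldots$ of $e^\Lambda=1+\Lambda+\Lambda^2$.*

### 4.2. Orthogonalized Selection

Objective (1) cannot distinguish $u_i$ from $-u_i$, although the two have opposite effects on training. We show that this alone limits the speedup.

Consider a rule $\mathcal A(s;u_1,\dots,u_m)$ that selects $k$ of $m\ge k$ candidates for a given target $s$. Call it **sign-blind** if its choice is unchanged by each of the following operations:

1. applying one orthogonal map to the target and all candidates;
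2. negating a candidate while keeping the target fixed;
3. deleting an unselected candidate while keeping the target fixed.

Its update is $a=\sum_{i\in S}u_i$. With ties broken by index order, this class contains DivBS, the greedy algorithm of Hong et al., and the exact maximizer of (1). It also contains the exact maximizer of any rotation-invariant function of $s$ and the selected span.

**Theorem 4.3.** *Assume $(\star)$, $R\le R_1$ for a constant $R_1$, and $d\log n=o(n)$. Then SGD with any sign-blind rule and any step sizes eventually satisfies*

$$\mathrm{Eff}\le C(R_1)\,\frac dn\log\frac1\rho .$$

*In particular, if $R\to R_0\in(0,\infty)$ and $k\le n/\log^2n$, its speedup is $O(\log^2(1/\rho))$.*

In that regime, even ranking by $\langle u_i,s\rangle$ has speedup $\Theta(1/\rho)$.

Symmetry alone does not prove the theorem, because $s$ is the sum of the candidates and almost surely determines all their signs. Appendix B.6 deletes one candidate and shows that the selected signs are then close to uniform in relative entropy.

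**Remark 4.4.** We do not use the $1-e^{-1}$ greedy guarantee stated by Hong et al., which fails without further assumptions. Projection objectives are known not to be submodular in general (Das & Kempe, 2011). For an explicit example, take $k=2$ and

$$u_{1},u_2=(\tfrac12,\pm L,0,0),\qquad u_3=\delta(1,0,L,0),\qquad u_4=\delta(1,0,0,L).$$

As $\delta\to0$, we have $s\to(1,0,0,0)$. For small $\delta>0$, greedy selects $\{3,4\}$, and its ratio to the value of $\{1,2\}$ tends to $\sqrt{2/(2+L^2)}$. This is arbitrarily small for large $L$.

## 5. Related Work

**Online batch selection.** Hong et al. (2024) and Wang et al. (2024) develop selectors that account for interactions between samples. Fan et al. (2026) analyze the one-step gain from keeping the highest Gaussian utilities. Jiao and Xiong (2026) bound the difference between individual and group influence scores using gradient diversity. Chen et al. (2026) show how unequal noise levels can make a subset better than its batch. Our results concern the final risk of an entire training run, optimized over classes of selectors.

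**Statistical limits of data selection.** Kolossov et al. (2024) and Hanneke et al. (2025) study selection from a fixed dataset for empirical risk minimization. Inane et al. (2026) show that an accurate subset can exist and yet be statistically hard to identify. Here selection is repeated and adaptive, and the optimal constant is determined.

**Estimation with limited communication.** The closest lower-bound technique is that of Barnes, Han and Özgür (2020), who combine Fisher information bounds for finite messages with the van Trees inequality. We follow that plan. For a Gaussian mean, a message of $Rd$ nats retains at most a fraction $\min\{2R,1\}$ of the information (Barnes & Özgür, 2021; see also Kim, 2026). These bounds do not cover the release of selected real-valued samples. Adding $\rho$ to them would give a false bound: for $2R\sim\rho\to0$, Theorem 3.4 gives efficiency asymptotic to $4\rho$, twice $\rho+2R$.

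**Coding and discrepancy.** The successive approximation and geometric weights in Algorithm 1 come from Venkataramanan et al. (2014). The exponential-moment treatment of adaptive choices is in the spirit of Russo and Zou (2016). Fourier analysis of smoothed random sign sums, which we use for Theorem 4.3, appears in discrepancy theory (Hoberg & Rothvoss, 2019).

## 6. Conclusion

For quadratic loss with isotropic Gaussian noise, reference-model-free selection has optimal efficiency asymptotic to $1-e^{-\Lambda}$ under $(\star)$. Group-wise selection improves on the best sample-wise score by less than 30%. In the regime of Table 1, DivBS falls short of the optimum by a factor of at least order $1/(\rho\log^2(1/\rho))$, and so does every sign-blind rule.

## A. Notations and Standard Facts

The letter $U$ ranges over $k$-subsets of $[n]$. Auxiliary symbols are local to each proof, and the constants $C,K$ may change from line to line.

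Since $k\ell\le\log N\le k(\ell+1)$, condition $(\star)$ gives $R\sim k\ell/d$. It also gives $b^2\sim2\ell$. If $R$ is bounded, then $k=o(d)$ and $\log n=\log k+\ell=o(d)$. If $R$ is bounded away from zero, then $d=o(n)$. By passing to subsequences, we may assume in asymptotic proofs that $R$ converges in $[0,\infty]$.

We use the following facts.

**(F1) Gaussian concentration.** An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. Each one-sided deviation of $Lt$ from its mean has probability at most $e^{-t^2/2}$. Consequently, if $\zeta\in\mathbb R^n$ is centered Gaussian with covariance at most $I$, then

$$\Pr\Big(\max_U\|\zeta_U\|>\sqrt k+\sqrt{2\log N}+t\Big)\le e^{-t^2/2}.$$

**(F2) Davidson and Szarek (2001).** For $k\le p$, the least singular value of a $p\times k$ standard Gaussian matrix is below $\sqrt p-\sqrt k-t$ with probability at most $e^{-t^2/2}$.

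**(F3) Chung (1954).** If $0\le w_t\le(1-\beta/t)w_{t-1}+B/t^2$ for all large $t$, where $\beta>1$ and $B>0$, then $\limsup tw_t\le B/(\beta-1)$.

**(F4) Bonis (2020, Theorem 1).** For a normalized sum $G$ of $n$ independent copies of a centered vector $g$ with covariance $I_d$ and finite fourth moment,

$$W_2\big(G,\mathcal N(0,I_d)\big)\le14\,d^{1/4}n^{-1/2}\,\big\|\mathbb E[gg^\top\|g\|^2]\big\|_{\rm HS}^{1/2}.$$

**(F5) Selection inequality.** For random variables $\Phi_U$ and any random selection $S$, Jensen's inequality gives $\mathbb E\Phi_S\le\log\sum_U\mathbb Ee^{\Phi_U}$.

**(F6) Shannon's distortion bound.** If $\Gamma\sim\mathcal N(0,I_d)$ and $I(\Gamma;Y)\le Rd$, then $\mathbb E\|\Gamma-f(Y)\|^2\ge de^{-2R}$ for every $f$.

## B. Technical Details

### B.1. Proof of Proposition 3.1

Here $n,k,d$ and $a$ are fixed, and constants may depend on them. Put

$$h(\mu)=\mathbb E_\mu a,\qquad V=\mathbb E_0\|a\|^2,\qquad \alpha=\mathbb E_0\langle s,a\rangle/d,\qquad \mu_t=\theta_t-\theta^*.$$

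Differentiating the Gaussian density shows that $h$ and $\mu\mapsto\mathbb E_\mu\|a\|^2$ are smooth. Since $a$ commutes with orthogonal maps, $h(0)=0$ and $\nabla h(0)=\mathbb E_0[as^\top]=\alpha I$. The growth condition gives $\mathbb E_\mu\|a\|^p\le K_p(1+\|\mu\|^p)$, and hence $\|h(\mu)\|\le K\|\mu\|$.

**(i)** We may assume $\mathbb E\|\mu_t\|^2\to0$ for every $\theta^*\in[-1,1]^d$, since otherwise $\mathrm{Eff}=0$. At each finite time, the data laws for different $\theta^*$ are mutually absolutely continuous. So at most one $\theta^*$ has $\mu_t=0$ almost surely for all large $t$. Fix any other $\theta^*$.

The quantity $\mathbb E\|\mu_t-\mu_{t-1}\|^2=\eta_t^2(V+o(1))$ tends to zero, so $\eta_t\to0$.

Fix $\alpha'>|\alpha|$ and $0<V'<V$. Let $\phi(\mu)=\delta(1-e^{-\|\mu\|^2/\delta})\le\|\mu\|^2$. With $x=\|\mu\|^2/\delta$,

$$|\langle\nabla\phi(\mu),h(\mu)\rangle|=2\phi(\mu)\,\frac{x}{e^x-1}\,\frac{|\langle\mu,h(\mu)\rangle|}{\|\mu\|^2}.$$

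The last factor is bounded, and is at most $\alpha'$ near zero. For small enough $\delta$, the right side is therefore at most $2\alpha'\phi(\mu)$ everywhere.

The second-order Taylor remainder of $\mathbb E_\mu\phi(\mu-\eta a)$ is $\eta^2$ times

$$\mathbb E_\mu\int_0^1(1-\tau)\,a^\top\nabla^2\phi(\mu-\tau\eta a)\,a\;d\tau .$$

This expression is continuous in $(\mu,\eta)$, equals $V$ at $(0,0)$, and is $O(1+\|\mu\|^2)$. Thus $w_t=\mathbb E\phi(\mu_t)$ satisfies, for large $t$,

$$w_t\ge w_{t-1}-2\alpha'|\eta_t|w_{t-1}+V'\eta_t^2\ge w_{t-1}-\frac{\alpha'^2}{V'}w_{t-1}^2 .$$

Since $w_t\to0$ and $w_t>0$ infinitely often, $w_t$ is eventually positive, and $1/w_t\le1/w_{t-1}+\alpha'^2/V'+o(1)$. Hence $\liminf tw_t\ge V'/\alpha'^2$. Letting $\alpha'\to|\alpha|$ and $V'\to V$ gives $\mathrm{Eff}\le d\alpha^2/(nV)$, which is (2).

**(ii)** The law of the batch given $s$ does not depend on $\mu$, so $h(\mu)=c\mu+\omega\mathbb E_\mu y$. Pairing $s$ with $-s$ shows that $\langle\mu,\mathbb E_\mu y\rangle\ge0$. Therefore $\langle\mu,h(\mu)\rangle\ge c\|\mu\|^2$ and $\alpha>0$.

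Take $\eta_t=1/(\alpha t)$ and an integer $p\ge2$ with $pc>\alpha$. For $0\le\eta\le1/\alpha$, Taylor's formula gives

$$\mathbb E_\mu\|\mu-\eta a\|^{2p}\le(1-2pc\eta)\|\mu\|^{2p}+K\eta^2\big(\|\mu\|^{2p-2}+\|\mu\|^{2p}+\eta^2\big).$$

Insert $\|\mu\|^{2p-2}\le\varepsilon+K_\varepsilon\|\mu\|^{2p}$, apply (F3) with $\beta=2$, and let $\varepsilon\to0$. This yields $\mathbb E\|\mu_t\|^{2p}=o(1/t)$.

For every $\varepsilon>0$, we also have

$$\langle\mu,h(\mu)\rangle\ge(\alpha-\varepsilon)\|\mu\|^2-K_\varepsilon\|\mu\|^{2p},\qquad \mathbb E_\mu\|a\|^2\le V+\varepsilon+K_\varepsilon\|\mu\|^{2p}.$$

Consequently,

$$\mathbb E\|\mu_t\|^2\le\Big(1-\frac{2(\alpha-\varepsilon)}{\alpha t}\Big)\mathbb E\|\mu_{t-1}\|^2+\frac{V+\varepsilon+o(1)}{\alpha^2t^2}.$$

By (F3), $\limsup t\,\mathbb E\|\mu_t\|^2\le V/\alpha^2$. Both recursions remain valid after taking suprema over $\theta^*\in[-1,1]^d$, so (2) is attained.

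Finally, let $\kappa=\mathbb E\|\mathcal N(0,I_d)\|$, so that $d-1\le\kappa^2\le d$. Then

$$\mathbb E_0\langle s,a\rangle=cd+\omega\sqrt n\,\kappa\ge\sqrt n\,\kappa Q.$$

Minkowski's inequality gives $V\le Q^2+\nu$, and (3) follows. ∎

### B.2. Proof of Theorem 3.2

**Lemma B.1.** *Let $z_1,\dots,z_n$ be independent standard Gaussian vectors and $G=n^{-1/2}\sum_iz_i$. For every selection $S$ of size $k$, the vector $\widehat G=\mathbb E[G\mid S,z_S]$ satisfies $\mathbb E\|\widehat G\|^2\le d\mathcal E$.*

*Proof.* Write $r=\sqrt\rho$ and $v=1-\rho$, and note that $\rho<\mathcal E<1$. It suffices to show that $\mathbb E\|\widehat G\|^2\ge c^2d$ with $r<c<1$ implies $c^2\le\mathcal E$. Set

$$\beta=\frac rc,\qquad\lambda=\frac{1-\beta}{v},\qquad\kappa=\frac1{1-c^2}-\frac\beta v>0 .$$

Regard $\widehat G$ as a function defined on all pairs $(U,z_U)$, and put

$$\Phi_U=\frac\lambda2\|G\|^2-\frac\kappa2\|G-\widehat G(U,z_U)\|^2 .$$

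Fix $U$. Given $z_U$, the law of $G$ is $\mathcal N(rA,vI)$, where $A=k^{-1/2}\sum_{i\in U}z_i$ is standard Gaussian. Completing the square gives

$$\frac\lambda2\|g\|^2-\frac{\|g-rA\|^2}{2v}=\frac{\lambda\rho}{2\beta}\|A\|^2-\frac{\beta}{2v}\Big\|g-\frac{rA}\beta\Big\|^2 .$$

The integral of a product of two Gaussian kernels is largest when their centers agree. Hence

$$\mathbb E[e^{\Phi_U}\mid z_U]\le(\beta+\kappa v)^{-d/2}\exp\Big(\frac{\lambda\rho}{2\beta}\|A\|^2\Big).$$

Our parameters satisfy $\beta+\kappa v=v/(1-c^2)$ and $1-\lambda\rho/\beta=(1-rc)/v>0$. Integrating over $A$ gives

$$\mathbb Ee^{\Phi_U}\le\Big(\frac{1-c^2}{1-rc}\Big)^{d/2}.$$

For the selected set, $\mathbb E\|G-\widehat G\|^2\le d(1-c^2)$. Therefore

$$\frac2d\,\mathbb E\Phi_S\ge\lambda-\kappa(1-c^2)=\frac{1-rc}v-1\ge\log\frac{1-rc}{v}.$$

Combining these bounds through (F5) yields

$$e^{-2R}\le\frac{(1-r^2)(1-c^2)}{(1-rc)^2}=1-\Big(\frac{c-r}{1-rc}\Big)^2 .$$

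Thus $(c-r)/(1-rc)\le\sqrt D$, which rearranges to $c^2\le\mathcal E$. ∎

*Proof of the theorem.* We use the van Trees argument (Gill & Levit, 1995), and may assume that the risk is finite. Draw $\theta^*$ from the density $p(\theta)=\prod_j\cos^2(\pi\theta_j/2)$ on $[-1,1]^d$. It satisfies $\mathbb E\|\nabla\log p\|^2=\pi^2d$.

Let $Z_t$ be the sum of $x-\theta^*$ over batch $t$, and let $Z_0$ be the same sum over the holdout samples. Integration by parts in $\theta^*$ gives

$$d=\mathbb E\Big\langle\theta_T-\theta^*,\ \nabla\log p(\theta^*)+\sum_{t=0}^TZ_t\Big\rangle .$$

Since $\theta_T$ is a function of $H_T$, we may replace $Z_t$ by $\widehat Z_t=\mathbb E[Z_t\mid H_T,\theta^*]$. The history $H_T$ is a function of $H_t$ and later batches, so $\widehat Z_t=\mathbb E[Z_t\mid H_t,\theta^*]$. Given $\theta^*$, these vectors are martingale differences.

For $t\ge1$, apply Lemma B.1 conditionally on $(H_{t-1},\theta^*)$ to get $\mathbb E\|\widehat Z_t\|^2\le nd\mathcal E$. Also, $\mathbb E\|\widehat Z_0\|^2=md$. Cauchy–Schwarz now gives

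$$d^2\le\mathbb E\|\theta_T-\theta^*\|^2\cdot d\,(\pi^2+m+nT\mathcal E).$$

The worst-case risk is at least this average risk. ∎

### B.3. Proof of Proposition 3.3

For fixed $U$, the vector $X=k^{-1/2}\sum_{i\in U}g_i$ satisfies the same moment-generating bound as $g_i$. Averaging that bound over $t\sim\mathcal N(0,I/(2\sigma^2))$ gives $\mathbb Ee^{\|X\|^2/(4\sigma^2)}\le2^{d/2}$. By (F5),

$$\mathbb E\Big\|n^{-1/2}\sum_{i\in S}g_i\Big\|^2\le4\sigma^2\rho(1+R)d. \tag{4}$$

Put $Y=(S,x_S)$, $W_U=n^{-1/2}\sum_{i\notin U}g_i$ and $f(Y)=\mathbb E[W_S\mid Y]$. For fixed $U$, the vector $W_U$ is independent of $x_U$. Hence

$$\mathbb E\exp\Big(\sigma^{-2}\big[\langle f(U,x_U),W_U\rangle-\tfrac12\|f(U,x_U)\|^2\big]\Big)\le1 .$$

By (F5), $\mathbb E\|f(Y)\|^2\le2\sigma^2Rd$. Together with (4), this proves the first claim.

The second claim follows from the first if $R\to0$, and from $F\le1$ if $R\to\infty$. Suppose $R\to R_0\in(0,\infty)$. Form $G'$ from $G$ by replacing the selected summands with fresh independent copies. By (4), $\mathbb E\|G-G'\|^2=o(d)$.

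The law of $(Y,G')$ is at most $N$ times its law under uniform selection. The latter is a product measure, so $I(Y;G')\le\log N$.

Sub-Gaussian fourth moments give $\mathbb E[gg^\top\|g\|^2]\preceq C\sigma^4d\,I$. By (F4),

$$W_2(G,\mathcal N(0,I))\le C\sigma^2d/\sqrt n=o(\sqrt d).$$

We can therefore couple $G'$ to a standard Gaussian $\Gamma$ with $\mathbb E\|G'-\Gamma\|^2=o(d)$, taking $\Gamma$ conditionally independent of everything else given $G'$. Then $I(Y;\Gamma)\le Rd$. Fact (F6) and the triangle inequality give $\sqrt{1-F}\ge e^{-R}-o(1)$. ∎

### B.4. Proof of Theorem 3.4

Replacing $n$ by $kM$ changes both $n$ and $\Lambda$ by factors $1+o(1)$. We may thus assume $n=kM$. The update is admissible, and we work under $\mathbb E_0$.

**The residual.** The deviations from the group means are independent across groups, and are independent of all the group means. Let $w_j=u_{i_j}-\bar u_j$. Condition on the group means and the earlier groups.

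The component $X_j$ of $w_j$ along $r_{j-1}$ is the maximum of $M$ standard normal variables minus their average. The orthogonal component is an independent $\mathcal N(0,(1-\rho)I_{d-1})$ vector, whose length we call $X'_j$. Thus $X_j$ and $X'_j$ have means $b$ and $\gamma$, and variances at most $1$ by (F1).

With $x_j=\|r_j\|$, we have

$$x_j^2=(x_{j-1}-c_jX_j)^2+c_j^2X_j'^2,\qquad q^{2j}=(q^{j-1}-c_jb)^2+c_j^2\gamma^2 .$$

Since $q^{j-1}\ge c_jb$, convexity of the planar norm gives $\mathbb Ex_j\ge q^j$ by induction. Expanding the first identity then gives

$$\mathbb Ex_j^2-q^{2j}\le\mathbb Ex_{j-1}^2-q^{2j-2}+2c_j^2 .$$

Moreover, $\sum_jc_j^2=(1-q^{2k})/(\gamma^2+b^2)$. Hence

$$1-\mathbb Ex_k^2\ge D':=(1-q^{2k})\Big(1-\frac2{\gamma^2+b^2}\Big).$$

We have $q^{2k}=(1+b^2/\gamma^2)^{-k}$ and $kb^2/\gamma^2\sim2R$. If $R$ is bounded, then $b^2/\gamma^2\to0$. If $R\to\infty$, then $q^{2k}\to0$ by Bernoulli's inequality. In both cases $D'\sim D$.

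**The update.** Put $W=\sum_jc_jw_j=y-r_k$ and $c=\sum_jc_j$. Rotation invariance gives $\mathbb E[W\mid s]=\omega y$ for a constant $\omega$. Each $w_j$ has conditional mean of length $b$, so $\omega\le bc$.

The residual bound says that $2\omega-\mathbb E\|W\|^2\ge D'$. Since $\omega^2/z\ge2\omega-z$ for $z>0$, it follows that

$$\omega\ge D'/2,\qquad\mathbb E\|W\|^2\le\omega^2/D'.$$

Now write $a=cs/n+W+\Delta$, where $\Delta=\sum_jc_j(\bar u_j-s/n)$. The vector $\Delta$ is centered and independent of $(s,W)$, and

$$\mathbb E\|\Delta\|^2\le\rho d\sum_jc_j^2=O(\rho D')=o(\omega^2/D').$$

Proposition 3.1(ii) therefore applies with

$$\nu\le\omega^2\Big(\frac{1+o(1)}{D}-1\Big),\qquad Q^2\ge\omega^2\Big(1+\frac{\sqrt{d/n}}{b}\Big)^2\sim\omega^2\frac{\Lambda}{2R}.$$

If $R\to0$, then (3) gives $\mathrm{Eff}\ge(1-o(1))\Lambda$, while $\mathcal E\sim\Lambda\sim1-e^{-\Lambda}$. If $R$ has a positive or infinite limit, it gives $\mathrm{Eff}\ge D-o(1)$, while both $\mathcal E$ and $1-e^{-\Lambda}$ equal $D+o(1)$. Theorem 3.2 supplies the matching upper bound. ∎

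### B.5. Proof of Theorem 4.1

Work under $\mathbb E_0$ and write $u_i=\xi_iy+v_i$ with $v_i\perp y$. Given $s$, the vector $(\xi_i-\|s\|/n)_i$ is a standard Gaussian vector with its average subtracted. It is independent of $(v_i)_i$.

**Attainment.** For the score $\langle u,s\rangle$, we have

$$a=\frac{ks}{n}+Xy+\sum_{i\in S}v_i,$$

where $X$ is the sum of the $k$ largest centered coordinates. Choosing one maximum from each of $k$ groups shows that $\mathbb EX\ge kb$. By (F1), $\operatorname{Var}X\le k$. The last term is centered and has second moment at most $k(d-1)$.

Thus Proposition 3.1(ii) applies with $c=k$, $\omega\ge kb$ and $\nu\le kd$. It gives the claimed efficiency, because

$$Q^2/\nu\ge\big(\sqrt\rho+b\sqrt{k/d}\big)^2\sim\Lambda .$$

**Upper bound.** The cases $R\to0$ and $R\to\infty$ follow from Theorem 3.2. Assume $R\to R_0\in(0,\infty)$. We will prove that

$$\|P_Sy\|^2\le\frac{2R_0}{1+2R_0}+o(1)\quad\text{with probability }1-o(1). \tag{5}$$

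This suffices. Every update in the selected span satisfies $(\mathbb E\langle s,a\rangle)^2\le\mathbb E\|P_Ss\|^2\,\mathbb E\|a\|^2$, and $\|s\|^2/(nd)\to1$ in $L^1$. We can then apply (2).

By exchangeability, breaking ties with independent uniform labels does not change the law of $\|P_Sy\|$. Condition on $s$ with $\|s\|^2\le2nd$, an event of probability $1-o(1)$. Call the conditional law $\mathbb P$.

Let $\mathbb Q$ be the law under which the $u_i$ are independent $\mathcal N(s/n,I)$ vectors, with $s$ still held fixed in the score. Write $p_j$ for the density of $\mathcal N(0,jI)$. On any fixed set $J$ of $m<n$ samples, the marginal densities satisfy

$$\frac{d\mathbb P}{d\mathbb Q}=\frac{p_{n-m}\big(\sum_{i\in J}(u_i-s/n)\big)}{p_n(0)}\le(1-m/n)^{-d/2}. \tag{6}$$

Call a sample *high* if its score and label lie in the upper tail of $\mathbb Q$-probability $24d/n$. This is well defined because $d=o(n)$. Among the first $\lfloor n/2\rfloor$ samples, the number of high samples has $\mathbb Q$-mean at least $8d$. By Chernoff's inequality, it is below $k$ with $\mathbb Q$-probability at most $e^{-d}$. By (6), the $\mathbb P$-probability is at most $2^{d/2}e^{-d}$. So with probability $1-o(1)$, every selected sample is high.

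Fix $\varepsilon\in(0,1)$. Call $U$ *bad* if the matrix with columns $v_i/\|v_i\|$, $i\in U$, has least singular value below $1-\varepsilon$. Since $k=o(d)$, facts (F1) and (F2) give $\mathbb Q(U\text{ is bad})\le e^{-c_\varepsilon d}$ for some $c_\varepsilon>0$.

By rotation invariance, being high depends only on $\xi_i$, $\|v_i\|$ and the label. Under $\mathbb Q$ it is independent of the direction of $v_i$. Using (6), the $\mathbb P$-probability that some bad set consists of high samples is at most

$$N\Big(\frac{24d}{n}\Big)^k(1-\rho)^{-d/2}e^{-c_\varepsilon d}\le\Big(\frac{24ed}{k}\Big)^ke^{o(d)-c_\varepsilon d}=o(1).$$

So $S$ is not bad, with probability $1-o(1)$.

Since $k$ and $\log n$ are $o(d)$, fact (F1) also gives, with probability $1-o(1)$,

$$\min_i\|v_i\|^2\ge(1-\varepsilon)d,\qquad\max_U\|\xi_U\|^2\le(2R_0+\varepsilon)d .$$

On these events, consider any vector $\sum_{i\in S}z_iu_i$. Its squared component along $y$ is at most $(2R_0+\varepsilon)d\|z\|^2$. Its squared orthogonal component is at least $(1-\varepsilon)^3d\|z\|^2$. Letting $\varepsilon\to0$ proves (5). ∎

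### B.6. Proof of Theorem 4.3

Work under $\mathbb E_0$. Constants may depend on $R_1$. We use $k\ell\le R_1d$, $k\le d\le n$ and $\ell\ge1$, all of which hold eventually. We begin with a Fourier estimate that tolerates the removal of any $k$ vectors.

**Lemma B.2.** *Under the assumptions of Theorem 4.3, let $v_1,\dots,v_{n-1}$ be independent standard Gaussian vectors. Put $\psi(x)=\sin^2x-\frac12\sin^4x$ and*

$$\mathcal I=(2\pi)^{-d}\int_{\mathbb R^d}\exp\Big(-\frac{\|t\|^2}2-\frac12\min_{|J|=n-1-k}\sum_{i\in J}\psi(\langle t,v_i\rangle)\Big)dt ,$$

*where $J\subset[n-1]$. Then $(2\pi n)^{d/2}\,\mathbb E\mathcal I\le e^{Cd^2/n}$.*

*Proof.* Let $\tau=\|t\|$, let $Z$ be standard normal, and let $F(t)$ be the expected integrand. Truncating each summand at a level $\kappa\ge0$ gives

$$F(t)\le e^{-\tau^2/2+k\kappa/2}\Big(\mathbb Ee^{-\frac12\min\{\psi(\tau Z),\kappa\}}\Big)^{n-1}. \tag{7}$$

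We have $x^2-x^4\le\psi(x)\le x^2$ and $\frac12\sin^2x\le\psi(x)\le\frac12$.

*The region $\tau^2\le1/32$.* Take $\kappa=4\ell\tau^2$. The truncated variable is nonnegative, is at most $\tau^2Z^2$, and is at least $\tau^2\min\{Z^2,4\ell\}-\tau^4Z^4$. Moreover,

$$\mathbb E(Z^2-4\ell)_+\le4\,\mathbb Ee^{Z^2/4-\ell}\le6\rho .$$

Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, the expectation in (7) is at most $\exp(-\tau^2/2+3\rho\tau^2+2\tau^4)$. Hence

$$F(t)\le\exp(-n\tau^2/2+5k\ell\tau^2+2n\tau^4).$$

With $X\sim\chi^2_d$, this region contributes at most

$$\mathbb E\big[\exp(5\rho\ell X+2X^2/n)\,\mathbf 1_{X\le n/32}\big]$$

to $(2\pi n)^{d/2}\mathbb E\mathcal I$. For $X\le4d$, the exponent is at most $Cd^2/n$. For $4d<X\le n/32$, it is eventually at most $X/8$, and

$$\mathbb E[e^{X/8}\mathbf 1_{X>4d}]\le e^{-d/2}\,\mathbb Ee^{X/4}=(2/e)^{d/2}.$$

*The region $\tau^2>1/32$.* Take $\kappa=1/2$. Here $\mathbb E\sin^2(\tau Z)=(1-e^{-2\tau^2})/2$ is bounded away from zero. The expectation in (7) is therefore at most $e^{-c_0}$ for an absolute constant $c_0>0$. This region contributes at most

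$$n^{d/2}e^{k/4-c_0(n-1)}\le e^{-c_0n/2},$$

since $d\log n=o(n)$.

Finally, $\log n=o(d)$ implies $(2/e)^{d/2}+e^{-c_0n/2}\le d^2/n$ eventually. Adding the contributions proves the lemma. ∎

*Proof of the theorem.* We bound the denominator and the numerator of (2).

**Step 1: the update has large second moment.** For fixed $U$, the variable $k^{-1}\|\sum_{i\in U}u_i\|^2$ is $\chi_d^2$. Also, $\Pr(\chi^2_d\le\varepsilon d)\le(e\varepsilon)^{d/2}$ for $\varepsilon<1$. A union bound with $\varepsilon=e^{-2R_1-2}$ gives

$$\mathbb E\|a\|^2\ge kd/C. \tag{8}$$

**Step 2: delete one candidate.** Applying (F1) conditionally on $s$ gives

$$\mathcal M:=\mathbb E\max_U\sum_{i\in U}\langle s,u_i\rangle^2\le C\,\mathbb E\Big[\|s\|^2\Big(\frac{k\|s\|^2}{n^2}+k\ell\Big)\Big]\le Cndk\ell. \tag{9}$$

Let $a^{(j)}$ be the update obtained after deleting candidate $j$ while keeping the target $s$. It equals $a$ whenever $j\notin S$. Hence

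$$\Big|\mathbb E\langle s,a\rangle-\frac1n\sum_j\mathbb E\langle s,a^{(j)}\rangle\Big|\le2\rho\sqrt{k\mathcal M}\le C\sqrt{d^3k\ell}. \tag{10}$$

The same argument will bound every term of the average, so consider $j=n$. Write $S'$ for its selection, $a'=a^{(n)}$ and $A=\mathbb E\langle s,a'\rangle$.

**Step 3: correlation requires biased signs.** For $i<n$, represent $u_i=\epsilon_iv_i$, with independent uniform signs $\epsilon_i$ and independent standard Gaussian vectors $v_i$. Since the rule is sign-blind, $S'$ is a function of $(s,v)$.

Let $\mathcal K$ be the expected relative entropy of the law of $\epsilon_{S'}$ given $(s,v)$, with respect to uniform signs. For any law on $\{\pm1\}^k$ with relative entropy $K_0$,

$$\Big|\mathbb E\sum_i\epsilon_iz_i\Big|\le\sqrt{2K_0}\,\|z\|.$$

This follows from the entropy variational inequality and $\cosh x\le e^{x^2/2}$. Apply it conditionally with $z_i=\langle s,v_i\rangle$, and then use Cauchy–Schwarz. We obtain

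$$A^2\le2\mathcal K\mathcal M. \tag{11}$$

**Step 4: the signs have little bias.** For fixed $J\subseteq[n-1]$, let $f_J$ be the density of $u_n+\sum_{i\in J}\epsilon_iv_i$ given $v$. Put $f=f_{[n-1]}$. Bayes' rule applies to each fixed index set, and $S'$ is determined by $(s,v)$. Therefore

$$\mathcal K=\mathbb E\log f_{[n-1]\setminus S'}(s-a')-\mathbb E\log f(s).$$

Conditioning reduces differential entropy, so

$$-\mathbb E\log f(s)\le\frac d2\log(2\pi en). \tag{12}$$

For the first term, fix $J$ with $|J|=n-1-k$ and any $\lambda\in\mathbb R^d$. Put $\lambda_i=\langle\lambda,v_i\rangle$. Exponential tilting gives

$$f_J(w)=e^{-\langle\lambda,w\rangle+\|\lambda\|^2/2}\Big(\prod_{i\in J}\cosh\lambda_i\Big)\widetilde f(w).$$

Here $\widetilde f$ is the density of the same sum when $u_n\sim\mathcal N(\lambda,I)$ and the independent signs have means $\tanh\lambda_i$. The characteristic function of such a sign at $x$ has squared modulus

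$$1-(1-\tanh^2\lambda_i)\sin^2x\le\exp\big(-\sin^2x+\lambda_i^2\sin^2x\big)\le\exp\big(-\psi(x)+\lambda_i^4/2\big).$$

Fourier inversion now gives

$$\log f_J(w)\le-\langle\lambda,w\rangle+\frac{\|\lambda\|^2}2+\frac12\sum_{i<n}\lambda_i^2+\frac14\sum_{i<n}\lambda_i^4+\log\mathcal I. \tag{13}$$

This is a deterministic inequality, valid for all such $J$ and all $w,\lambda$. We may therefore substitute $J=[n-1]\setminus S'$, $w=s-a'$ and $\lambda=s/n$.

Given $s$, the variable $\langle\lambda,u_i\rangle=\pm\lambda_i$ is Gaussian with mean $\|\lambda\|^2$ and variance at most $\|\lambda\|^2$. Since $n\|\lambda\|^2\sim\chi_d^2$, we have

$$\mathbb E\langle\lambda,w\rangle=d-\frac An,\qquad \mathbb E\|\lambda\|^2=\frac dn,$$

$$\mathbb E\sum_{i<n}\lambda_i^2\le d+\frac{Cd^2}n,\qquad\mathbb E\sum_{i<n}\lambda_i^4\le\frac{Cd^2}n .$$

Take expectations in (13), apply Jensen's inequality and Lemma B.2, and add (12). The terms $-d$, $d/2$ and $d/2$ cancel, as do the terms $\pm\frac d2\log(2\pi n)$. What remains is

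$$\mathcal K\le\frac{A+Cd^2}{n}. \tag{14}$$

**Step 5: conclusion.** Equations (9), (11) and (14) give $A^2\le Cdk\ell(|A|+d^2)$. Since $k\ell\le R_1d$, this implies $|A|\le C\sqrt{d^3k\ell}$. By (10), the same bound holds for $|\mathbb E\langle s,a\rangle|$. Substituting it and (8) into (2) yields

$$\mathrm{Eff}\le\frac{Cd^3k\ell}{nd\cdot kd}=\frac{Cd\ell}{n}.$$

If $R\to R_0\in(0,\infty)$, then $d\sim k\ell/R_0$. The condition $k\le n/\log^2n$ then implies $d\log n=o(n)$, and the speedup is $O(d\ell/k)=O(\ell^2)$. ∎

## C. Limitation and Future Work

The sharp risk results concern fresh batches, isotropic Gaussian noise, quadratic loss and long training runs. They count updates and do not include the cost of obtaining candidate gradients. They do not contradict the finite-horizon gains that Hong et al. observe on neural networks. Proposition 3.3 extends the information bound to other models, but we do not prove attainment there.

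Methods that store statistics of discarded samples, or compute update weights from them, fall outside Theorem 3.2. Theorems 4.1 and 4.3 concern plain SGD. We leave open the exact optimum when $k$, $n$ and $d$ are proportional, the optimum for anisotropic noise, and whether an efficient selector can attain $\mathcal E$ with equal weights.
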